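\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\CE{{\mathcal E}}
\def\CQ{{\mathcal Q}}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\<{\langle}
\def\>{\rangle}

\title[Toeplitz products with prescribed spectrum]{Products of Toeplitz operators with prescribed spectrum and application in probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ and $g$ be continuous real symbols with $g>0$. The spectrum of $T_n(f)T_n(g)$ is known to converge to that of $T(f)T(g)$, which consists of the range of $fg$ and of isolated eigenvalues. We determine which eigenvalues can occur. They obey a sign condition and can accumulate only at the ends of the range. Otherwise their positions and finite multiplicities are arbitrary, even when the function $fg$ is prescribed. We also bound the $H^{1/2}$ energy of $\log g$ from below in terms of these eigenvalues, and we show that the bound is optimal for every product and every admissible spectrum. As an application, we list the large deviation rate functions of Gaussian Toeplitz forms with continuous symbol and continuous positive spectral density.
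\end{abstract}

\maketitle

\section{Introduction}

We identify $\T=\R/2\pi\Z$ with the unit circle by $z=e^{ix}$, and integrals over $\T$ are taken for the normalized Lebesgue measure. Let $\Pi$ be the orthogonal projection of $L^2(\T)$ onto the Hardy space $H^2$, and let $H^2_-$ be its kernel. A function $\varphi\in L^\infty(\T)$ defines on $H^2$ a Toeplitz operator and a Hankel operator,
\begin{equation*}
T(\varphi)u=\Pi(\varphi u)\qquad\text{and}\qquad H_\varphi u=(1-\Pi)(\varphi u).
\end{equation*}
We write $T_n(\varphi)=(\widehat\varphi_{i-j})_{0\le i,j\le n}$. The standard facts used below can be found in the books of B\"ottcher and Silbermann \cite{BS} and of Peller \cite{Pe}.

Let $f,g$ be continuous and real, with $g\ge0$. The eigenvalues of $T_n(f)T_n(g)$ are asymptotically distributed as the values of $fg$, see \cite{BGR} and Serra Capizzano \cite{Se}. Bercu, Bony and Bruneau \cite[Theorem 2.4]{BBB} proved that their limit set is the spectrum of $T(f)T(g)$. The essential spectrum of this operator is the range of $fg$. We call \emph{outliers} the eigenvalues outside this interval. An outlier is exhibited in \cite[Example 2.6]{BBB}, where $g$ is the spectral density of an autoregressive process. In related directions, Rambour \cite{Ra} studied the largest eigenvalue for some singular symbols, and Astaburuaga, Bourget and Cort\'es \cite{ABC} studied the real part of $T(f)T(g)$ inside the range of $fg$ for $C^3$ symbols.

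When $fg=1$, the outliers are determined by the singular values of a single Hankel operator. Prescribing such singular values is a problem of Khrushchev and Peller which was solved by Treil. We refer to \cite[Chapter 12]{Pe}, and to Megretski, Peller and Treil \cite{MPT} and G\'erard and Grellier \cite{GG} for finer results. These are the closest predecessors of our work. They lead to a function $g$ whose logarithm has vanishing mean oscillation, which does not make $g$ continuous. Moreover, they do not apply when $fg$ is not constant, because each outlier is then attached to a different Hankel operator.

We ask here whether the description ``an interval and a discrete set'' of the limit set can be improved. For $g>0$, we show that one sign condition can be added, and nothing else. For each continuous real function $p$, every sequence of outliers compatible with this condition occurs, with arbitrary finite multiplicities, for a pair such that $fg=p$. We also compute the infimum of the $H^{1/2}$ energy of $\log g$ over all these pairs.

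The construction superposes autoregressive symbols concentrated at very different scales near the extrema of $p$. Decoupling a problem into blocks and then adjusting their parameters by a topological argument is a known strategy for Laplacians, see Colin de Verdi\`ere \cite{CdV} and Hempel, Kriecherbauer and Plankensteiner \cite{HKP}. Two further points have to be settled here. A multiple eigenvalue must survive the interaction between the blocks, and a block placed at one end of the interval must not create an eigenvalue at the other end.

Section \ref{s2} contains the statements and Section \ref{s3} their consequences for Gaussian processes. The tools on Hankel operators are collected in Section \ref{s4}. The construction occupies Section \ref{s5}, and the remaining proofs are in Section \ref{s6}.

\section{Main results on Toeplitz products}
\label{s2}

Let $p\in C^0(\T,\R)$. We set $m=\min p$ and $M=\max p$, and we fix two points $x_\pm$ with $p(x_-)=m$ and $p(x_+)=M$. A \emph{factorization} of $p$ is a pair $f,g\in C^0(\T,\R)$ with $g>0$ and $fg=p$. The operator $T(f)T(g)$ is then similar to the self-adjoint operator
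\begin{equation*}
A=T(g)^{1/2}T(f)T(g)^{1/2},
\end{equation*}
and its outliers are the eigenvalues of $A$ outside $[m,M]$.

Consider a finite or infinite family $(\lambda_j,r_j)_{j\ge1}$, where the $\lambda_j$ are distinct points of $\R\setminus[m,M]$ and the $r_j$ are positive integers. Put $e_j=M$ if $\lambda_j>M$ and $e_j=m$ if $\lambda_j<m$. The family is \emph{admissible} if, for each $j$,
\begin{equation}\label{sign}
\lambda_j>M>0\qquad\text{or}\qquad\lambda_j<m<0,
\end{equation}
and if $\lambda_j-e_j\to0$ when the family is infinite.

\begin{theorem}\label{main}
For every $p\in C^0(\T,\R)$ and every family $(\lambda_j,r_j)$ as above, there is equivalence between:

{\it i)} the family is admissible,

{\it ii)} $p$ has a factorization $(f,g)$ such that the outliers of $T(f)T(g)$ are exactly the $\lambda_j$, with multiplicities $r_j$.

\noindent
In this case, $g$ can be chosen with the following additional properties. It is $C^\infty$ outside $\{x_-,x_+\}$. It is $C^\infty$ on $\T$ if the family is finite, and rational in $z$ if moreover $p$ does not change sign. It is even if $p$ is even and $x_\pm\in\{0,\pi\}$.
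\end{theorem}

Together with \cite[Theorem 2.4]{BBB}, this gives all the limit sets of the spectra of $T_n(f)T_n(g)$ for continuous real symbols with $g>0$. They are the sets $[m,M]\cup\{\lambda_j\}$ coming from admissible families.

\begin{remark}
Allowing $g\ge0$ to vanish, as in \cite{BBB}, produces no new spectrum when $m\ne0$ and $M\ne0$. Indeed, $g$ cannot vanish if $m>0$ or $M<0$, and \eqref{sign} is automatic if $m<0<M$. We do not treat vanishing $g$ when $0$ is an endpoint of $[m,M]$.
\end{remark}

Our second result says how much $g$ has to oscillate in order to create given outliers. For a real function $\ell$, let
\begin{equation*}
\CE(\ell)=\sum_{k\ge1}k\,|\widehat\ell_k|^2\in[0,+\infty].
\end{equation*}

\begin{theorem}\label{energy}
If a factorization $(f,g)$ of $p$ has outliers $\lambda_j$ with multiplicities $r_j$, then
\begin{equation}\label{LT}
\CE(\log g)\ \ge\ \sum_j r_j\log\frac{\lambda_j}{e_j}.
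\end{equation}
Conversely, for every $p$, every admissible family and every $\varepsilon>0$, the factorization of Theorem \ref{main} can be chosen, with all the properties listed there, so that
\begin{equation}\label{LTsharp}
\CE(\log g)\ \le\ \varepsilon+\sum_j r_j\log\frac{\lambda_j}{e_j}.
\end{equation}
\end{theorem}

In particular, an admissible family can be obtained with $\log g\in H^{1/2}(\T)$ if and only if $\sum r_j|\lambda_j-e_j|<\infty$.

\begin{example}
Let $p(x)=\cos x$. There is an even, positive, continuous function $g$, smooth away from $0$ and $\pi$, such that the spectrum of $T(p/g)T(g)$ consists of $[-1,1]$ and of the eigenvalues $(-1)^j(1+1/j)$, $j\ge1$, with multiplicity $j$. No such $g$ has its logarithm in $H^{1/2}(\T)$. If we ask instead for a double eigenvalue at $3$, a simple one at $-2$ and no other outlier, then $g$ can be smooth and the infimum of $\CE(\log g)$ is $\log 18$.
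\end{example}

The last statement marks the limits of Theorem \ref{main}. Eigenvalues cannot be prescribed inside the interval, the singularities at $x_\pm$ cannot in general be removed, and rational symbols do not always suffice when $p$ changes sign.

\begin{proposition}\label{limits}
Let $(f,g)$ be a factorization of $p$.

{\it i)} The operator $T(f)T(g)$ has no eigenvalue in $]m,M[$.

{\it ii)} If $M-p(x)\ge c|e^{ix}-e^{ix_+}|^2$ with $c>0$, and if $g\in C^{1,\alpha}(\T)$ with $0<\alpha<1$, then there are only finitely many outliers above $M$.

{\it iii)} If $m<0$, if $\int\log(p-m)=-\infty$ and if $g$ is rational and not constant, then there is an outlier below $m$.
\end{proposition}

\section{Application in probability}
\label{s3}

Let $g$ be even, continuous and positive. Let $(X_k)_{k\in\Z}$ be the real centered stationary Gaussian process with covariances $\widehat g_{j-k}$. For an even $f\in C^0(\T,\R)$, consider
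\begin{equation*}
{\mathcal W}_n(f)=\frac1n\sum_{j,k=0}^n\widehat f_{j-k}X_jX_k .
\end{equation*}
Put $p=fg$, and let $\lambda_-$ and $\lambda_+$ be the minimum and the maximum of the spectrum of $T(f)T(g)$. By \cite[Corollary 3.1]{BBB}, these variables satisfy a large deviation principle whose rate function can be written
\begin{equation*}
J_{p,\lambda_-,\lambda_+}(y)=\sup\Big\{ty+\frac12\int\log(1-2tp)\ ;\ 2t\lambda_-\le1,\ 2t\lambda_+\le1\Big\}.
\end{equation*}
It depends on $p$ only through its distribution. An even continuous function has a rearrangement which is even, continuous and monotone on $[0,\pi]$. The next corollary therefore lists all the rate functions that arise in this setting.

\begin{corollary}\label{rate}
Let $p$ be even, continuous and monotone on $[0,\pi]$, and let $\lambda_-\le m$ and $\lambda_+\ge M$. The triple $(p,\lambda_-,\lambda_+)$ comes from a pair $(f,g)$ as above if and only if $\lambda_-=m$ when $m\ge0$, and $\lambda_+=M$ when $M\le0$. The density $g$ can then be taken in $C^\infty(\T)$, and the infimum of $\CE(\log g)$ over all such pairs is
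\begin{equation*}
\log\frac{\lambda_+}{M}+\log\frac{\lambda_-}{m},
\end{equation*}
where the first term is omitted if $\lambda_+=M$ and the second if $\lambda_-=m$.
\end{corollary}

This is the case of Theorems \ref{main} and \ref{energy} where at most two simple outliers are prescribed, since all the terms in \eqref{LT} are positive.

The whole sequence of outliers has a probabilistic meaning when $p=1$. The canonical correlations of the process are the non-zero singular values of the product of the orthogonal projections onto the closed spans of $(X_k)_{k<0}$ and $(X_k)_{k\ge0}$. We obtain a solution of the compact case of the Khrushchev--Peller problem within the class of continuous densities.

\begin{corollary}\label{cancor}
Every non-increasing sequence in $]0,1[$ which is finite or tends to $0$ is the sequence of canonical correlations of a real stationary Gaussian process whose spectral density is continuous, positive, and $C^\infty$ outside $x=0$.
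\end{corollary}

\section{Toeplitz products and Hankel operators}
\label{s4}

We first translate the eigenvalue problem into a problem on singular values. We then write an equation for multiple singular values and study its stability.

\subsection{A linear pencil}

Let $(f,g)$ be a factorization of $p$. Denote by $\widetilde\ell$ the harmonic conjugate of $\ell$, and by $h$ the outer function with $|h|^2=g$ and $h(0)>0$. Both $h$ and $1/h$ belong to $H^\infty$. We set
\begin{equation*}
s=h/\overline h=\exp\big(i\,\widetilde{\log g}\big)\qquad\text{and}\qquad K=H_s^*H_s .
\end{equation*}
The operator $H_s=H_{1/g}T(h^2)$ is compact because $1/g$ is continuous. Multiplying $s$ by a unimodular constant does not change $K$, and the two lemmas below remain true after such a change. For $\lambda$ as in \eqref{sign}, the function $1-p/\lambda$ is positive. Let $k_\lambda$ be the outer function with
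\begin{equation*}
|k_\lambda|^2=1-p/\lambda\qquad\text{and}\qquad k_\lambda(0)>0 .
\end{equation*}
The use of such a factor to reduce a Toeplitz plus Hankel problem to a Hankel one is classical in $H^\infty$ control, see for instance \cite{JV}.

\begin{lemma}\label{pencil}
The invertible operator $C=T(g)^{-1/2}T(h)$ satisfies
\begin{equation}\label{congr}
C^*AC=T(p)\qquad\text{and}\qquad C^*C=T(s)^*T(s)=1-K .
\end{equation}
If $\lambda>M>0$ or $\lambda<m<0$, then
\begin{equation*}
\dim\ker(A-\lambda)=\dim\ker\big(1-H_{s/k_\lambda}^*H_{s/k_\lambda}\big).
\end{equation*}
\end{lemma}

\begin{proof}
We use $T(\overline a)T(\varphi)T(b)=T(\overline a\varphi b)$ for $a,b\in H^\infty$. It gives the first identity, as well as $T(g)^{-1}=T(1/h)T(1/\overline h)$ and $T(s)=T(1/\overline h)T(h)$. Hence $C^*C=T(s)^*T(s)$, which equals $1-K$ since $|s|=1$. Finally, $H_s=H_{s/k_\lambda}T(k_\lambda)$ yields
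\begin{equation*}
C^*(A-\lambda)C=\lambda\big(K-T(1-p/\lambda)\big)=\lambda\,T(k_\lambda)^*\big(H_{s/k_\lambda}^*H_{s/k_\lambda}-1\big)T(k_\lambda),
\end{equation*}
and $T(k_\lambda)$ is invertible.
\end{proof}

\begin{lemma}\label{count}
Let $e=M>0$ (resp. $e=m<0$). Assume that there are $q\in L^\infty(\T)$ and a Blaschke product $B$ of degree $R$ such that $Bq\in H^\infty$ and
\begin{equation*}
|s-q|^2\le1-p/e\qquad\text{almost everywhere.}
\end{equation*}
Then there are at most $R$ outliers above $M$ (resp. below $m$), counted with multiplicity.
\end{lemma}

\begin{proof}
For $u\in BH^2$, we have $H_su=(1-\Pi)((s-q)u)$, so that $\<Ku,u\>\le\int(1-p/e)|u|^2$. By \eqref{congr}, this means that $\<Av,v\>/e\le\Vert v\Vert^2$ for $v=Cu$. These vectors form a subspace of codimension $R$, and the min-max principle applies.
\end{proof}

\subsection{An equation for multiple singular values}

For $\varphi\in L^\infty(\T)$, define the antilinear operator $\Gamma_\varphi$ on $H^2$ by
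\begin{equation*}
\Gamma_\varphi u=\overline{z\,H_\varphi u}=\Pi(\overline{z\varphi u}).
\end{equation*}
It satisfies $\Gamma_\varphi^2=H_\varphi^*H_\varphi$. Given $r\ge1$, we call $\varphi$ \emph{$r$-regular} if $1-\Gamma^2$ is invertible, where $\Gamma=\Gamma_{z^{r+1}\varphi}$. The real-linear operator $1-\Gamma$ then has the inverse $(1+\Gamma)(1-\Gamma^2)^{-1}$, and we put
\begin{equation}\label{defF}
y=(1-\Gamma_{z^{r+1}\varphi})^{-1}\Gamma_{z^r\varphi}1,\qquad w=1+zy,\qquad F_r(\varphi)=H_\varphi w-\overline z^{\,r}\overline w .
\end{equation}
The equation for $y$ reads $y=\Gamma_{z^r\varphi}w$, that is $H_{z^r\varphi}w=\overline w-1$. Thus $(1-\Pi)(z^rF_r(\varphi))=0$. As $F_r(\varphi)\in H^2_-$, it lies in the span of $\overline z,\dots,\overline z^{\,r}$, which we identify with $\C^r$.

The $r$-regular symbols form an open subset of $L^\infty(\T)$, on which $F_r$ is continuous. If $\varphi$ has real Fourier coefficients, then $F_r(\varphi)\in\R^r$. If $z^r\varphi\in H^\infty$, then $\varphi$ is $r$-regular, $w=1$ and
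\begin{equation}\label{Fmodel}
F_r(\varphi)=(1-\Pi)\varphi-\overline z^{\,r}.
\end{equation}
The definition of $F_r$ is suggested by the structure of the Schmidt pairs found by Adamjan, Arov and Krein \cite{AAK}.

\begin{lemma}\label{mult}
If $\varphi$ is $r$-regular and $F_r(\varphi)=0$, then $\dim\ker(1-H_\varphi^*H_\varphi)\ge r$.
\end{lemma}

\begin{proof}
For $0\le k<r$, we have $H_\varphi(z^kw)=(1-\Pi)(z^kH_\varphi w)=\overline z^{\,r-k}\overline w$. Hence $\Gamma_\varphi(z^kw)=z^{r-1-k}w$, and $\Gamma_\varphi^2$ fixes the $r$ independent vectors $z^kw$.
\end{proof}

\subsection{Separation of scales}

For $|\zeta|=1$ and $0<a<1$, let
\begin{equation*}
\tau_{\zeta,a}(z)=\frac{\overline\zeta z-a}{1-a\overline\zeta z}.
\end{equation*}
This automorphism of the disc sends $\zeta$ to $1$. As $a\to1$, it tends to $-1$ in $C^\infty$ on the compact subsets of $\T\setminus\{\zeta\}$, and its inverse tends to $\zeta$ on $\T\setminus\{-1\}$. For any automorphism $\tau$, the map $u\mapsto(\tau')^{1/2}u\circ\tau$ is unitary on $L^2(\T)$, commutes with $\Pi$, and turns the multiplication by $\varphi$ into the multiplication by $\varphi\circ\tau$. In particular, $H_\varphi$ and $H_{\varphi\circ\tau}$ have the same singular values.

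Let $\CQ$ be the set of quotients $c/k$, where $c$ is continuous and $k$ is outer with continuous positive modulus. It is stable under composition with automorphisms and under multiplication by continuous functions. For $\varphi=c/k\in\CQ$, we have $\overline\varphi=\overline c\,|k|^{-2}k$. Hence both $H_\varphi$ and $H_{\overline\varphi}$ are compact.

\begin{lemma}\label{scales}
Let $\varphi\in\CQ$ be $r$-regular and let $\varphi_n\to\varphi$ in $L^\infty(\T)$. Let $(\psi_n)$ be bounded in $L^\infty(\T)$ with $\psi_n\to1$ in $L^2(\T)$. Assume that, for some $\kappa>0$,

{\it i)} $\Vert(|\varphi|^2-\kappa^2)H_{\psi_n}\Vert\to0$,

{\it ii)} the operators $1-\kappa^2H_{\psi_n}^*H_{\psi_n}$ have uniformly bounded inverses.

\noindent
Then $\varphi_n\psi_n$ is $r$-regular for large $n$, and $F_r(\varphi_n\psi_n)\to F_r(\varphi)$.
\end{lemma}

\begin{proof}
The multiplications by $\psi_n$ and $\overline\psi_n$ tend strongly to $1$. Thus $T(\psi_n)-1$, $H_{\psi_n}$ and their adjoints tend strongly to $0$, and their products with a fixed compact operator tend to $0$ in norm. Let $\phi=z^{r+1}\varphi\in\CQ$. The operators $H_\phi$ and $\Pi\phi(1-\Pi)$ are compact. Therefore, in norm as operators from $H^2$ to $L^2(\T)$,
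\begin{equation*}
H_{z^{r+1}\varphi_n\psi_n}=H_\phi T(\psi_n)+(1-\Pi)\phi H_{\psi_n}+o(1)=H_\phi+\phi H_{\psi_n}+o(1).
\end{equation*}
Put $\Gamma_n=\Gamma_{z^{r+1}\varphi_n\psi_n}$. Using {\it i)} and the compactness of $H_\phi$ again, we get
\begin{align*}
1-\Gamma_n^2&=1-H_\phi^*H_\phi-\kappa^2H_{\psi_n}^*H_{\psi_n}+o(1)\\
&=(1-H_\phi^*H_\phi)(1-\kappa^2H_{\psi_n}^*H_{\psi_n})+o(1).
\end{align*}
By {\it ii)}, $1-\Gamma_n^2$ and then $1-\Gamma_n$ have uniformly bounded inverses for large $n$. Since $\Gamma_n\to\Gamma_\phi$ strongly, $(1-\Gamma_n)^{-1}\to(1-\Gamma_\phi)^{-1}$ strongly. We can now pass to the limit in \eqref{defF}.
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{s5}

This section also establishes the upper bound \eqref{LTsharp}.

\subsection{The conditions are necessary}

By \eqref{congr}, $C^*(A-\lambda)C=T(p)-\lambda+\lambda K$. So $A$ has the same essential spectrum $[m,M]$ as $T(p)$. Its outliers have finite multiplicity and can accumulate only at $m$ and $M$. If $M\le0$, then $T(p)\le M\le M(1-K)$, which gives $A\le M$. Likewise $A\ge m$ if $m\ge0$. This proves \eqref{sign}.

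\subsection{The conditions are sufficient}

Fix an admissible family and $\varepsilon>0$. For the empty family, we take $g=1$. Otherwise, changing the signs of $p$ and of the $\lambda_j$ if needed, we may assume that $M>0$. Then either $m\ge0$ or $m<0<M$.

We say that the index $j$ is on the side $+$ if $\lambda_j>M$, and on the side $-$ otherwise. We write $\zeta_\pm=e^{ix_\pm}$, and $\zeta_j=\zeta_\pm$ according to the side of $j$.

\subsubsection{The elementary blocks}

Let $\rho_j$ be a real number with $\rho_j^2=1-e_j/\lambda_j$. Then $0<|\rho_j|<1$, and $\rho_j\to0$ if the family is infinite. For small $t=(t^1,\dots,t^{r_j})\in\C^{r_j}$, set
\begin{equation*}
Q_{j,t}=1+\rho_jz^{r_j}+\sum_{k=1}^{r_j}t^kz^k\qquad\text{and}\qquad L_{j,t}=-2\log\frac{Q_{j,t}}{Q_{j,t}(-1)},
\end{equation*}
where $t^k$ denotes the $k$th coordinate of $t$. The function $L_{j,t}$ is holomorphic near the closed disc, and we take the branch which vanishes at $-1$. On $\T$, $e^{i\im L_{j,t}}$ is a unimodular constant times $\overline Q_{j,t}/Q_{j,t}$, so its product with $z^{r_j}$ is in $H^\infty$.

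The number $d_j=\re L_{j,0}(1)$ is an odd function of $\rho_j$, equal to $0$ when $r_j$ is even. On each side, we choose the signs of the $\rho_j$ successively, so that $d_j$ and the sum of the preceding $d_i$ of that side have a non-positive product. If $\sum|d_j|$ diverges on that side, the partial sums cross $0$ infinitely often, and they tend to $0$ because $d_j\to0$. In all cases,
\begin{equation}\label{dsum}
\text{the series }\sum d_j\text{ converges on each side.}
\end{equation}

By \eqref{Fmodel},
\begin{equation*}
G_j(t):=F_{r_j}\Big(\frac{\overline Q_{j,t}}{\rho_jQ_{j,t}}\Big)=\frac1{\rho_j}(1-\Pi)\Big(\frac{\overline Q_{j,t}}{Q_{j,t}}\Big)-\overline z^{\,r_j}.
\end{equation*}
Drop the index $j$ for a moment. At $t=0$, we have
\begin{equation*}
\overline Q/Q=\rho\,\overline z^{\,r}+(1-\rho^2)/Q .
\end{equation*}
Hence $G(0)=0$, and the only non-zero singular value of $H_{\overline Q/Q}$ is $|\rho|$. Since $1/Q=1+O(z^r)$, the differential of $\rho G$ at $0$, applied to a polynomial $v$ of degree at most $r$ with $v(0)=0$, is
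\begin{equation*}
(1-\Pi)\big(\overline v/Q-\overline Qv/Q^2\big)=\overline v-\rho(1-\Pi)(\overline z^{\,r}v).
\end{equation*}
This real-linear map is invertible because $|\rho|<1$. Finally, expanding the logarithm gives $\CE(\re L_0)=-r\log(1-\rho^2)=r\log(\lambda/e)$.

For $i\ne j$, the positive number $(1-e_j/\lambda_i)^{1/2}$ differs from $|\rho_j|$. We can thus fix an open ball $D_j\subset\C^{r_j}$ centered at $0$ such that, for $t\in\overline D_j$, the polynomial $Q_{j,t}$ has no zero in the closed disc and:

\smallskip
(B1) $G_j(t)\neq0$ if $t\ne0$, so that the Brouwer degree $\deg(G_j,D_j,0)$ is $\pm1$;

(B2) for $i<j$, $(1-e_j/\lambda_i)^{1/2}$ is not a singular value of $H_{\overline Q_{j,t}/Q_{j,t}}$;

(B3) $\Vert L_{j,t}-L_{j,0}\Vert_\infty\le2^{-j}$ and $\CE(\re L_{j,t})\le r_j\log(\lambda_j/e_j)+\varepsilon2^{-j-2}$.

\subsubsection{Insulation of the two sides}

If $m\ge0$, there is only the side $+$. In that case we put $\omega_+=1$, $\theta_0=\ell_0=0$, $W_+=\T$ and $\eta=1$.

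Assume now that $m<0<M$. The compact sets $U_+=\{p\ge M/2\}$ and $U_-=\{p\le m/2\}$ are disjoint neighborhoods of $\zeta_+$ and $\zeta_-$. Take $\omega_\pm\in C^\infty(\T,[0,1])$ with $\omega_++\omega_-=1$ and $\omega_\pm=1$ on $U_\pm$. Fix $\eta>0$ such that
\begin{equation}\label{eta}
(4\eta)^2\le\frac12\qquad\text{and}\qquad(1+3\eta)^2\le1+\frac12\min\Big(\frac{|m|}M,\frac M{|m|}\Big).
\end{equation}
Let $\chi$ be a conformal map of the disc onto the lens $\{|w|<1,\ |1-w|<1\}$, with real Taylor coefficients, $\chi(1)=0$ and $\chi(-1)=1$. It is continuous on the closed disc. Near $-1$, it has modulus $1$ on the circle and extends analytically by reflection. For $b$ close to $1$, put
\begin{equation*}
\chi_+=\chi\circ\tau_{\zeta_-,b}\qquad\text{and}\qquad\chi_-=\chi\circ\tau_{\zeta_+,b}.
\end{equation*}
Then $\chi_\pm\in H^\infty$, $|\chi_\pm|\le1$, $|1-\chi_\pm|\le1$ and $\chi_\pm(\zeta_\mp)=0$. Near the closure of $\T\setminus U_\mp$, we can write $\chi_\pm=e^{i\beta_\pm}$, where $\beta_\pm$ is real and tends to $0$ in $C^\infty$ as $b\to1$. We define the smooth functions
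\begin{equation*}
\theta_0=\omega_+\beta_++\omega_-\beta_-\qquad\text{and}\qquad\ell_0=-\widetilde\theta_0,
\end{equation*}
and we fix $b$ so that $|\beta_\pm|\le\eta$ outside $U_\mp$ and $\CE(\ell_0)\le\varepsilon/2$. The set $W_\pm=\{|\chi_\mp|<\eta\}\subset\T$ is a neighborhood of $\zeta_\pm$ contained in $U_\pm$.

\subsubsection{Superposition of the blocks}

Write $\omega_j=\omega_\pm$ according to the side of $j$. For a number $a_j\in\,]0,1[$ to be chosen and a parameter $t_j\in\overline D_j$, we set $\tau_j=\tau_{\zeta_j,a_j}$ and
\begin{equation*}
\theta_j=\omega_j\im L_{j,t_j}\circ\tau_j,\qquad\gamma_j=(1-\omega_j)\im L_{j,t_j}\circ\tau_j,\qquad\ell_j=\re L_{j,t_j}\circ\tau_j+\widetilde\gamma_j .
\end{equation*}
These functions are smooth, and $\widetilde\ell_j-\theta_j$ is constant. Let
\begin{equation*}
g_j=\exp(\ell_0+\dots+\ell_j)\qquad\text{and}\qquad s_j=\exp\big(i(\theta_0+\dots+\theta_j)\big).
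\end{equation*}
Up to a unimodular constant, $s_j$ is the function $s$ of the factorization $(p/g_j,g_j)$. We denote by $A_j$ the corresponding operator $A$.

The $a_j$ are chosen one after the other. Once $a_1,\dots,a_{j-1}$ are fixed, we take an open arc $V_j\ni\zeta_j$ of length at most $1/j$, contained in the set $W_\pm$ of its side. We also require that, for each $i<j$ on the same side and each $t_i\in\overline D_i$,
\begin{equation}\label{plateau}
V_j\subset V_i\qquad\text{and}\qquad|\ell_i-d_i|\le3\cdot2^{-i}\ \text{ on }V_j .
\end{equation}
This is possible since $|\ell_i(\zeta_i)-d_i|\le2\cdot2^{-i}$, by (B3) and by condition (C2) below at step $i$. For all $a_j$ close enough to $1$, the following then hold for all values of the parameters:

\smallskip
(C1) $|\im L_{j,t_j}\circ\tau_j|\le\eta2^{-j}$ outside $V_j$;

(C2) $\Vert\widetilde\gamma_j\Vert_\infty\le2^{-j}$ and $\Vert\ell_j\Vert_{C^j(\T\setminus V_j)}\le2^{-j}$;

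(C3) $\CE(\log g_j)\le\CE(\log g_{j-1})+r_j\log(\lambda_j/e_j)+\varepsilon2^{-j-1}$.
\smallskip

\noindent
Indeed, as $a_j\to1$, $L_{j,t_j}\circ\tau_j$ stays bounded and tends to $0$ in $C^\infty$ away from $\zeta_j$, uniformly in $t_j$. Hence $\gamma_j$ and $\widetilde\gamma_j$ tend to $0$ in $C^\infty(\T)$, which gives (C1) and (C2). The quadratic form $\CE$ is a multiple of the Dirichlet integral of the harmonic extension, so it is invariant under $\tau_j$. The cross term between $\log g_{j-1}$ and $\ell_j$ is at most $2\Vert(\log g_{j-1})'\Vert_2\Vert\ell_j\Vert_2$, which tends to $0$. Thus (C3) follows from (B3).

\begin{lemma}\label{nospurious}
Let $j\ge0$ and let $R_\pm$ be the sum of the $r_i$ over the indices $i\le j$ on the side $\pm$. For all values of the parameters, $A_j$ has at most $R_+$ outliers above $M$ and at most $R_-$ below $m$, counted with multiplicity.
\end{lemma}

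\begin{proof}
Let $\Theta_\pm=\sum\im L_{i,t_i}\circ\tau_i$ and $B_\pm=\prod\tau_i^{r_i}$, where $i\le j$ runs over the side $\pm$. Then $B_\pm$ is a Blaschke product of degree $R_\pm$, and $B_\pm e^{i\Theta_\pm}\in H^\infty$. If $m\ge0$, there is no outlier below $m$, and Lemma \ref{count} applies with $q=s_j=e^{i\Theta_+}$.

Let $m<0<M$. By (C1), $|\Theta_\pm|\le\eta$ outside $W_\pm$. We compare
\begin{equation*}
s_j=\exp\big(i\omega_+(\Theta_++\beta_+)+i\omega_-(\Theta_-+\beta_-)\big)\qquad\text{with}\qquad q=\chi_+e^{i\Theta_+}.
\end{equation*}
On $U_+$, they are equal. Outside $U_+\cup U_-$, both are unimodular with arguments in $[-2\eta,2\eta]$. There $|s_j-q|\le4\eta$, while $1-p/M\ge1/2$. On $W_-$, we have $|s_j-q|\le1+\eta$. On $U_-\setminus W_-$,
\begin{equation*}
|s_j-q|\le|s_j-1|+|1-\chi_+|+|1-e^{i\Theta_+}|\le1+3\eta .
\end{equation*}
Since $1-p/M\ge1+|m|/(2M)$ on $U_-$, \eqref{eta} shows that $|s_j-q|^2\le1-p/M$ on $\T$. Lemma \ref{count} gives the bound above $M$. The bound below $m$ is obtained by exchanging the two sides, with $q=\chi_-e^{i\Theta_-}$.
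\end{proof}

\subsubsection{Adjustment of the parameters}

We now choose the $a_j$ so that the following statement holds for every $j$. It involves a continuous unimodular function $c_i$ of $(t_1,\dots,t_i)$, which is defined once and for all at step $i$.

\smallskip
$(P_j)$ {\it There is an open set $\Omega_j\subset D_1\times\dots\times D_j$ such that, for $(t_1,\dots,t_j)\in\overline\Omega_j$ and $i\le j$, the symbol
\begin{equation*}
\varphi_{i,j}=c_i\,(s_j/k_{\lambda_i})\circ\tau_i^{-1}
\end{equation*}
is $r_i$-regular. The continuous map $\Phi_j=(F_{r_i}(\varphi_{i,j}))_{i\le j}$ has no zero on $\partial\Omega_j$, and $\deg(\Phi_j,\Omega_j,0)\ne0$.}
\smallskip

Under $(P_j)$, the zero set $Z_j$ of $\Phi_j$ is compact and non-empty. At a point of $Z_j$, Lemmas \ref{mult} and \ref{pencil} show that each $\lambda_i$, $i\le j$, is an eigenvalue of $A_j$ of multiplicity at least $r_i$. Lemma \ref{nospurious} then gives:
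\begin{equation}\label{exact}
\text{on $Z_j$, the outliers of $A_j$ are exactly $\lambda_1,\dots,\lambda_j$, with multiplicities $r_1,\dots,r_j$.}
\end{equation}
For $j=0$, the parameter space is a point, the degree is $1$ by convention, and \eqref{exact} follows from Lemma \ref{nospurious}.

Assume $(P_{j-1})$. By \eqref{exact} and Lemma \ref{pencil}, the operator
\begin{equation}\label{old}
1-H_{s_{j-1}/k_{\lambda_j}}^*H_{s_{j-1}/k_{\lambda_j}}
\end{equation}
is injective on $Z_{j-1}$, hence invertible since the Hankel operator is compact. We replace $\Omega_{j-1}$ by a smaller neighborhood of $Z_{j-1}$, so that \eqref{old} is invertible on $\overline\Omega_{j-1}$. This does not change the degree. Write $k=k_{\lambda_j}$ and $Q=Q_{j,t_j}$, and set
\begin{equation*}
c=\overline{s_{j-1}(\zeta_j)}\,\frac{k(a_j\zeta_j)}{|k(a_j\zeta_j)|}\qquad\text{and}\qquad c_j=c\,\frac{|\rho_j|}{\rho_j}\,\frac{\overline{Q(-1)}}{Q(-1)} .
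\end{equation*}
Let $\Omega_j=\Omega_{j-1}\times D_j$. We claim that the symbols $\varphi_{i,j}$ are $r_i$-regular on $\overline\Omega_j$ for $a_j$ close to $1$, and that
\begin{equation}\label{product}
\Phi_j(t_1,\dots,t_j)\longrightarrow\big(\Phi_{j-1}(t_1,\dots,t_{j-1}),G_j(t_j)\big)
\end{equation}
uniformly on $\overline\Omega_j$ as $a_j\to1$. By compactness, it is enough to prove this along a sequence for which $a_j\to1$ and the parameters converge in $\overline\Omega_j$. We omit the index of this sequence and apply Lemma \ref{scales} to each component.

\smallskip
{\it The components $i<j$.} We have
\begin{equation*}
\varphi_{i,j}=\big(\varphi_{i,j-1}\,e^{-i\gamma_j\circ\tau_i^{-1}}\big)\,\psi\qquad\text{with}\qquad\psi=e^{i\im L_{j,t_j}}\circ\tau_j\circ\tau_i^{-1}.
\end{equation*}
The first factor converges uniformly to an $r_i$-regular element of $\CQ$ of modulus $|k_{\lambda_i}|^{-1}\circ\tau_i^{-1}$. The unimodular function $\psi$ tends to $1$ almost everywhere. Take $\kappa=(1-e_j/\lambda_i)^{-1/2}$. The operator in assumption {\it i)} is unitarily equivalent to
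\begin{equation*}
\big((1-p/\lambda_i)^{-1}\circ\tau_j^{-1}-\kappa^2\big)H_{\exp(i\im L_{j,t_j})}.
\end{equation*}
Since $p(\zeta_j)=e_j$, the multiplier is bounded and tends to $0$ almost everywhere. The Hankel operator converges in norm to an operator of finite rank. So {\it i)} holds, and {\it ii)} follows from (B2).

\smallskip
{\it The component $i=j$.} We have
\begin{equation*}
\varphi_{j,j}=\Big(\frac{\overline Q}{\rho_jQ}\,e^{-i\gamma_j\circ\tau_j^{-1}}\Big)\,\psi\qquad\text{with}\qquad\psi=c\,|\rho_j|\,(s_{j-1}/k)\circ\tau_j^{-1}.
\end{equation*}
The first factor converges uniformly to an $r_j$-regular continuous symbol of constant modulus $\kappa=1/|\rho_j|$, so {\it i)} is trivial. The operator in {\it ii)} is unitarily equivalent to \eqref{old}, whose inverse is bounded on $\overline\Omega_{j-1}$.

It remains to check that $\psi\to1$ in $L^2(\T)$. The outer function $v=(1/k)\circ\tau_j^{-1}$ is uniformly bounded, as is $1/v$, and $|v|\to1/|\rho_j|$ almost everywhere. Hence $|v(0)|=\exp\int\log|v|\to1/|\rho_j|$ and
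\begin{equation*}
\Vert v-v(0)\Vert_2^2=\Vert v\Vert_2^2-|v(0)|^2\longrightarrow0 .
\end{equation*}
Moreover $v(0)=1/k(a_j\zeta_j)$, and $s_{j-1}\circ\tau_j^{-1}-s_{j-1}(\zeta_j)\to0$ almost everywhere. The definition of $c$ gives $\psi\to1$.

\smallskip
This proves the claim. The limit in \eqref{product} has no zero on $\partial\Omega_j$, and its degree is non-zero by $(P_{j-1})$ and (B1). We fix $a_j$ so close to $1$ that the same is true of $\Phi_j$ and that (C1)--(C3) hold. Then $(P_j)$ holds.

If the family has $N<\infty$ terms, we take $g=g_N$ at a point of $Z_N$, and $f=p/g$. The outliers are given by \eqref{exact}, $g$ is smooth, and (C3) gives \eqref{LTsharp}. When $m\ge0$, $g$ is a constant times $\prod|Q_{j,t_j}\circ\tau_j|^{-2}$, which is rational.

\subsubsection{Infinite families}

We first show that $\sum\ell_j$ converges uniformly in $z\in\T$ and in $(t_j)\in\prod\overline D_j$. Fix one side, a point $z$, and consider the indices of that side in an interval $[N,N']$. The arcs $V_j$ being nested, the indices for which $z\in V_j$ come first. For all of these but the last, $|\ell_j(z)-d_j|\le3\cdot2^{-j}$ by \eqref{plateau}. For the indices with $z\notin V_j$, $|\ell_j(z)|\le2^{-j}$ by (C2). With all sums restricted to this side, we obtain
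\begin{equation*}
\Big|\sum_{N\le j\le N'}\ell_j(z)\Big|\le\sup_{n\ge N}\Big|\sum_{N\le j\le n}d_j\Big|+\sup_{j\ge N}\Vert\ell_j\Vert_\infty+6\cdot2^{-N}.
\end{equation*}
The first term tends to $0$ as $N\to\infty$ by \eqref{dsum}. So does the second, since $\Vert\ell_j\Vert_\infty\le\Vert L_{j,0}\Vert_\infty+2\cdot2^{-j}$ and $\rho_j\to0$.

Choose a point of $Z_N$ for each $N$. Along a subsequence, its $j$th component converges to some $t_j\in\overline D_j$, for every $j$. With these limiting parameters, let
\begin{equation*}
g=\exp\sum_{j\ge0}\ell_j\qquad\text{and}\qquad f=p/g .
\end{equation*}
The function $g$ is continuous and positive. It is $C^\infty$ outside $\{\zeta_-,\zeta_+\}$ by (C2). By the uniform estimate above, the functions $\log g_N$, taken at the chosen points of $Z_N$, converge uniformly to $\log g$ along the subsequence. Fatou's lemma and (C3) give \eqref{LTsharp}.

It also follows that $A_N\to A$ in norm. By the min-max principle, the number
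\begin{equation*}
\nu_n(A)=\sup_{\dim E=n}\ \min_{v\in E,\ \Vert v\Vert=1}\<Av,v\>
\end{equation*}
is the $n$th largest outlier above $M$, counted with multiplicity, or $M$ if there are fewer than $n$. It is continuous for the operator norm. By \eqref{exact} and $\lambda_j-e_j\to0$, for large $N$, $\nu_n(A_N)$ is the corresponding number for the whole prescribed family. Hence $A$ has exactly the prescribed outliers above $M$. The same argument applies below $m$.

\subsubsection{Even symbols}

Assume that $p$ is even and $\zeta_\pm\in\{-1,1\}$. We take $\omega_\pm$ even and replace $\C^{r_j}$ by $\R^{r_j}$ throughout. The functions $\chi_\pm$, $\tau_j$, $L_{j,t_j}$ and $k_{\lambda_j}$ then have real Taylor coefficients. So $\theta_j$ is odd, $\ell_j$ is even and $c_j=\pm1$. The symbols $\varphi_{i,j}$ have real Fourier coefficients, and $G_j$ and $\Phi_j$ take real values. The differential of $G_j$ at $0$ remains injective, hence invertible, on $\R^{r_j}$. The degree argument applies unchanged and yields an even $g$. This completes the proof of Theorem \ref{main} and of \eqref{LTsharp}.

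\section{Proofs of the remaining statements}
\label{s6}

\subsection{Proof of Theorem \ref{energy}}

Only \eqref{LT} is left, and we may assume that $\CE(\log g)<\infty$. We use the operator form of the strong Szeg\H o theorem (Widom \cite{Wi}, see also \cite[Chapter 10]{BS}): if $g$ is continuous and positive and $\CE(\log g)<\infty$, then $T(1/g)T(g)-1$ is of trace class and
\begin{equation*}
\det\big(T(1/g)T(g)\big)=\exp\CE(\log g).
\end{equation*}
Applying \eqref{congr} to the factorization $(1/g,g)$ of $1$, we see that $T(1/g)T(g)$ is similar to $(1-K)^{-1}$. Thus $K$ is of trace class and $\det(1-K)=\exp(-\CE(\log g))$.

Take orthonormal eigenvectors $v_1,\dots,v_n$ of $A$, associated with outliers $\mu_1,\dots,\mu_n$. Suppose that $n_+$ of these are above $M$ and $n_-$ are below $m$. By \eqref{sign}, the former are positive and the latter negative. Let $E$ be the span of the $C^{-1}v_k$, and let $P$ and $S$ be the compressions of $T(p)$ and $1-K$ to $E$. By \eqref{congr}, the forms of $P$ and $S$ have the matrices ${\rm diag}(\mu_k)$ and $1$ in the basis $(C^{-1}v_k)$. Therefore
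\begin{equation*}
\mu_1\cdots\mu_n=\det P/\det S ,
\end{equation*}
and $P$ has $n_+$ positive and $n_-$ negative eigenvalues. These lie in $[m,M]$, so $|\det P|\le M^{n_+}|m|^{n_-}$. Since $K\ge0$ and $\Vert K\Vert<1$, the min-max principle gives $\det S\ge\det(1-K)$. We get
\begin{equation*}
\frac{|\mu_1\cdots\mu_n|}{M^{n_+}|m|^{n_-}}\le\exp\CE(\log g),
\end{equation*}
and \eqref{LT} follows by exhausting the outliers.

\subsection{Proof of Proposition \ref{limits}}

For {\it i)}, we adapt the classical proof that a non-scalar self-adjoint Toeplitz operator has no eigenvalue. Let $m<\lambda<M$ and $T(p)u=\lambda(1-K)u$ with $u\in H^2$. Put $y=H_su\in H^2_-$. Then
\begin{equation*}
y':=(p-\lambda)u+\lambda\overline sy\in H^2_-\qquad\text{and}\qquad su-y\in H^2 .
\end{equation*}
The integrable function
\begin{equation*}
\overline u\,y'-\lambda\,\overline{(su-y)}\,y=(p-\lambda)|u|^2+\lambda|y|^2
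\end{equation*}
has only negative frequencies and is real, so it is zero. Thus $u$ vanishes on $\{p>\lambda\}$ if $\lambda\ge0$, and on $\{p<\lambda\}$ if $\lambda<0$. Both sets have positive measure, hence $u=0$. By \eqref{congr}, $\lambda$ is not an eigenvalue of $A$.

For {\it ii)}, we may assume that $M>0$. By Privalov's theorem, $s\in C^{1,\alpha}(\T)$. So $(s-s(\zeta_+))/(z-\zeta_+)$ is continuous, and it is within $(c/M)^{1/2}$ of a trigonometric polynomial $P$. The trigonometric polynomial $q=s(\zeta_+)+(z-\zeta_+)P$ satisfies $|s-q|^2\le1-p/M$. Lemma \ref{count} applies with $B$ a power of $z$.

For {\it iii)}, $h$ and $s$ are rational. Moreover $s\notin H^\infty$, since otherwise $1/\overline h=s/h\in H^\infty$ and $g$ would be constant. Hence $\ker H_s=BH^2$ for a non-constant finite Blaschke product $B$. Let $a$ be a zero of $B$. The evaluation at $a$ vanishes on the kernel of the finite rank operator $H_s$, so $|u(a)|^2\le C_0\Vert H_su\Vert^2$ for some $C_0$. If there were no outlier below $m$, \eqref{congr} would give
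\begin{equation*}
|u(a)|^2\le C_0\int(1-p/m)|u|^2\qquad\text{for all }u\in H^2 .
\end{equation*}
Take $u$ outer with $|u|^2=(1-p/m+\delta)^{-1}$. The right-hand side is at most $C_0$. The left-hand side tends to infinity as $\delta\to0$, because $\int\log(p-m)=-\infty$. This is a contradiction.

\subsection{Proof of Corollary \ref{cancor}}

The isometry $X_k\mapsto z^k$ into $L^2(\T,g)$ maps the future onto $h^{-1}H^2$ and the past onto $\overline h^{\,-1}H^2_-$. The scalar product of $u/h$ and $v/\overline h$ in this space is $\<H_{\overline s}u,v\>$. The canonical correlations are therefore the non-zero singular values of $H_{\overline s}$. Since $T(s)$ is invertible, $1-H_{\overline s}^*H_{\overline s}=T(s)T(s)^*$ is unitarily equivalent to $T(s)^*T(s)=1-K$. So they are also the non-zero singular values of $H_s$, and they are smaller than $1$.

For $p=1$, the function $k_\lambda$ is the constant $(1-1/\lambda)^{1/2}$. By Lemma \ref{pencil}, $\rho\in\,]0,1[$ is a canonical correlation of multiplicity $r$ if and only if $(1-\rho^2)^{-1}$ is an outlier of $T(1/g)T(g)$ of multiplicity $r$. The corollary is thus the case $p=1$, $x_\pm=0$ of Theorem \ref{main}.

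\begin{thebibliography}{99}

\bibitem{AAK}
V.~M. Adamjan, D.~Z. Arov and M.~G. Krein, \emph{Analytic properties of the Schmidt pairs of a Hankel operator and the generalized Schur--Takagi problem}, Mat. Sb. \textbf{86} (1971), 34--75.

\bibitem{ABC}
M.~A. Astaburuaga, O.~Bourget and V.~H. Cort\'es, \emph{Spectral stability for compact perturbations of Toeplitz matrices}, arXiv:1404.1035.

\bibitem{BBB}
B.~Bercu, J.-F. Bony and V.~Bruneau, \emph{Spectrum of the product of Toeplitz matrices with application in probability}, arXiv:0712.1302.

\bibitem{BGR}
B.~Bercu, F.~Gamboa and A.~Rouault, \emph{Large deviations for quadratic forms of stationary Gaussian processes}, Stochastic Process. Appl. \textbf{71} (1997), 75--90.

\bibitem{BS}
A.~B\"ottcher and B.~Silbermann, \emph{Analysis of Toeplitz operators}, second ed., Springer, 2006.

\bibitem{CdV}
Y.~Colin de Verdi\`ere, \emph{Construction de laplaciens dont une partie finie du spectre est donn\'ee}, Ann. Sci. \'Ecole Norm. Sup. \textbf{20} (1987), 599--615.

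\bibitem{GG}
P.~G\'erard and S.~Grellier, \emph{Spectral inverse problems for compact Hankel operators}, arXiv:1201.4971.

\bibitem{HKP}
R.~Hempel, T.~Kriecherbauer and P.~Plankensteiner, \emph{Discrete and Cantor spectrum for Neumann Laplacians of combs}, Math. Nachr. \textbf{188} (1997), 141--168.

\bibitem{JV}
E.~A. Jonckheere and M.~S. Verma, \emph{A spectral characterization of $H^\infty$-optimal feedback performance and its efficient computation}, Systems Control Lett. \textbf{8} (1986), 13--22.

\bibitem{MPT}
A.~V. Megretski, V.~V. Peller and S.~R. Treil, \emph{The inverse spectral problem for self-adjoint Hankel operators}, Acta Math. \textbf{174} (1995), 241--309.

\bibitem{Pe}
V.~V. Peller, \emph{Hankel operators and their applications}, Springer, 2003.

\bibitem{Ra}
P.~Rambour, \emph{Maximal eigenvalue and norm of the product of Toeplitz matrices. Study of a particular case}, arXiv:1210.7612.

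\bibitem{Se}
S.~Serra Capizzano, \emph{Distribution results on the algebra generated by Toeplitz sequences: a finite-dimensional approach}, Linear Algebra Appl. \textbf{328} (2001), 121--130.

\bibitem{Wi}
H.~Widom, \emph{Asymptotic behavior of block Toeplitz matrices and determinants. II}, Advances in Math. \textbf{21} (1976), 1--29.

\end{thebibliography}

\end{document}
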